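# A SHORT CONVERGENCE PROOF FOR A STOCHASTIC MIRROR-DESCENT ALGORITHM SOLVING $AXB=C$ OVER A MULTI-AGENT SYSTEM

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the $O(1/K)$ convergence theorem of Wang and Cheng for the distributed least-squares solution of $AXB=C$. We assume a connected network, strongly convex mirror maps, stepsize parameters that dominate the graph Laplacian, the existence of a minimizer, and square-integrable gradient errors that are centred given the new iterate. After one change of variables, the optimality condition of each step telescopes. The resulting inequality bounds the expected total objective error of the averaged iterates with the original constant. It also bounds their constraint violation when a Lagrange multiplier exists, as it always does for a common constraint set. The printed theorem needs three corrections, and we show by examples that each is necessary. We also treat independent unbiased samples with summable gradient variances, at the cost of an additive constant.

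*Keywords:* distributed computation of matrix equation, multi-agent system, stochastic mirror descent, sublinear convergence

*Classification:* 90C25, 93A14

## 1. INTRODUCTION

When the data of a matrix equation are spread over a network, the agents have to solve it by exchanging estimates with their neighbours. Zeng et al. [13] rewrote $AXB=C$ as a distributed optimization problem and solved it in continuous time. Wang and Cheng [10] proposed a discrete-time algorithm, DSMD, which allows set constraints, Bregman divergences and noisy data. Their main result [10, Theorem 7] gives the rate $O(1/K)$ for the objective error and for the constraint violation.

The proof in [10] follows Lan et al. [4]. It estimates a primal-dual gap function, sums the extrapolation terms by parts, absorbs the cross terms and boundary terms, and then bounds the multipliers separately. This takes five lemmas.

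Shorter analyses are known for the underlying deterministic iteration. Lu and Yang [6] bound the gap in four lines in the Euclidean case, and [1, 3] treat Bregman divergences. These proofs set up a coupled primal-dual distance and establish a gap inequality for all test multipliers. That inequality must then be converted into objective and feasibility bounds, as is done in [8]. Yu and Neely [11] and Malitsky [7] come closest to our argument. They avoid the gap function in the Euclidean case, but use quadratic identities to cancel the products of successive residuals.

The purpose of this paper is to remove both the gap function and the cross terms. Our contributions are the following.

(a) Under Assumptions 1–3 below, we prove the theorem of [10] from one two-line inequality, namely (12). Its sum over the iterations contains the objective bound and, given a Lagrange multiplier, the feasibility bound. There is no coupled distance, no test multiplier and no separate estimate of the dual iterates. The quadratic growth condition of [10] is not needed.

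(b) We identify three points at which the printed statement has to be corrected, and give a counterexample for each. The objective error must be summed over the agents. The feasibility constant must be changed when the initial data are small. The undefined stepsize parameter $\|L_i\|$ cannot be taken to be the Euclidean norm of a row of the Laplacian.

(c) We show that the same inequality covers independent unbiased samples with summable gradient variances, with an explicit additional constant.

The ingredients are known, and our contribution is the way they are combined. Subtracting the squared constraint map from the proximal term is the classical link between primal-dual methods and the proximal method of multipliers [9, 14]. The accumulated residual is the virtual queue of [11]. For exact Euclidean steps and zero initial multipliers, our summed inequality (14) is [7, (23)]. Part (c) adds a stability argument of the kind used for stochastic proximal methods, see for instance [12].

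Section 2 fixes the notation, and Section 3 recalls the problem and the algorithm. Section 4 states the results, Section 5 contains the counterexamples, and Section 6 concludes. The proofs, which use no result from the papers above, are in the Appendix.

## 2. PRELIMINARIES

Matrix variables and tuples of them carry the Frobenius inner product and norm. For the data matrices $A_{vi}$, $B_{li}$ and $\mathcal L$ below, $\|\cdot\|$ is the spectral norm.

### 2.1. Convex analysis

**Definition 1.** (Bregman divergence) For a differentiable function $\psi$, let
$$\mathcal B_\psi(u,v)=\psi(v)-\psi(u)-\langle\nabla\psi(u),v-u\rangle .$$

The centre is the first argument, as in the algorithms of [4, 10]. Expanding the definition gives the three-point identity [2]:
$$\langle\nabla\psi(w)-\nabla\psi(u),\,w-v\rangle=\mathcal B_\psi(w,v)-\mathcal B_\psi(u,v)+\mathcal B_\psi(u,w).\tag{1}$$

Agent $i$ has two variables, with mirror maps $\phi_{1i}$ and $\phi_{2i}$.

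**Assumption 1.** Each mirror map $\phi$ is differentiable and satisfies $\mathcal B_\phi(u,v)\ge\frac12\|u-v\|^2$ on the constraint set of its variable.

### 2.2. Graph theory

The $n$ agents form an undirected graph with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and degrees $d_i=\sum_j a_{ij}$. Its Laplacian is $\mathcal L=(l_{ij})=\operatorname{diag}(d_i)-(a_{ij})$.

**Assumption 2.** The graph is connected, and the numbers $\ell_i>0$ satisfy
$$\|\mathcal Lx\|^2\le 2\sum_{i=1}^n\ell_i^2x_i^2\qquad\text{for all }x\in\mathbb R^n.\tag{2}$$

**Remark 2.** The number $\ell_i$ stands for $\|L_i\|$ in [10]. That symbol is not defined there, but it serves as a bound for the Laplacian in [10, Lemma 9], and (2) makes this role precise. The choice $\ell_i=\|\mathcal L\|$, which corresponds to [4], satisfies (2). So does the locally computable choice $\ell_i^2=d_i^2+\sum_ja_{ij}d_j$, because $(\mathcal Lx)_i^2\le2d_i^2x_i^2+2d_i\sum_ja_{ij}x_j^2$.

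## 3. PROBLEM DESCRIPTION AND ALGORITHM DESIGN

In this section, we write the problem and the algorithm of [10] in stacked form.

### 3.1. Problem description

The task is to minimize $\frac12\|AXB-C\|^2$ over a closed convex set $\mathcal X\subseteq\mathbb R^{p\times q}$, where $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$ and $C\in\mathbb R^{m\times r}$. Agent $i$ knows a row block $A_{vi}$ of $A$ and column blocks $B_{li}$, $C_{li}$ of $B$, $C$. It keeps estimates $X_i$ of $X$ and $Y_i$ of $AX$. Let $Y_i^{vi}$ be the row block of $Y_i$ that corresponds to $A_{vi}$. For $Z=(X_i,Y_i)_{i=1}^n$, put
$$f_i(Y_i)=\tfrac12\|Y_iB_{li}-C_{li}\|^2,\qquad F(Z)=\sum_{i=1}^nf_i(Y_i),$$
$$MZ=\Big(A_{vi}X_i-Y_i^{vi},\ \sum_jl_{ij}X_j,\ \sum_jl_{ij}Y_j\Big)_{i=1}^n .$$
Since the graph is connected, $MZ=0$ if and only if all agents hold the same pair $(X,AX)$. The task is therefore equivalent to
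$$\min\{F(Z):\ Z\in\Omega,\ MZ=0\},\qquad\Omega=\prod_{i=1}^n(\mathcal X_i\times\mathcal Y_i),\tag{3}$$
with $\mathcal X_i=\mathcal X$ and $\mathcal Y_i=\mathbb R^{m\times q}$. We call this the case of a *common constraint set*. We also allow arbitrary closed convex local sets $\mathcal X_i$, $\mathcal Y_i$. Throughout, (3) is assumed to have a solution $Z^*$, and $F^*=F(Z^*)$.

**Definition 3.** A *multiplier* for (3) is a vector $\Lambda^*$ such that
$$F(Z)-F^*\ge-\langle\Lambda^*,MZ\rangle\qquad\text{for all }Z\in\Omega.\tag{4}$$

### 3.2. Algorithm design

The parameters of [10, Theorem 7] are unit dual stepsizes and
$$\mu_{1i}=2\|A_{vi}\|^2+2\ell_i^2,\qquad\mu_{2i}=2+2\ell_i^2.\tag{5}$$
At iteration $k$, agent $i$ replaces $f_i$ by a convex differentiable sample $g_i(\cdot,\xi_i^k)$. Define
$$G_k(Z)=\sum_{i=1}^n g_i(Y_i,\xi_i^k),\qquad\Phi(Z)=\sum_{i=1}^n\big[\mu_{1i}\phi_{1i}(X_i)+\mu_{2i}\phi_{2i}(Y_i)\big].$$

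**Algorithm DSMD.** Choose $Z^{-1}=Z^0\in\Omega$ and $\Lambda^0=(\Lambda^0_{1i},\Lambda^0_{2i},\Lambda^0_{3i})_{i=1}^n$, possibly at random. For $k\ge1$, set
$$\Lambda^k=\Lambda^{k-1}+M(2Z^{k-1}-Z^{k-2}),\tag{6}$$
$$Z^k=\arg\min_{Z\in\Omega}\big\{G_k(Z)+\langle\Lambda^k,MZ\rangle+\mathcal B_\Phi(Z^{k-1},Z)\big\}.\tag{7}$$

Problem (7) separates into one problem for each $X_i$ and each $Y_i$. This gives steps (7)–(13) of [10], where the neighbour sums are to be read as $\sum_jl_{ij}\Lambda^k_{2j}$ and $\sum_jl_{ij}\Lambda^k_{3j}$. The convention $Z^{-1}=Z^0$ is that of [4].

We need only the following consequence of the noise hypothesis [10, Assumption 3].

**Assumption 3.** The errors $e_i^k=\nabla g_i(Y_i^k,\xi_i^k)-\nabla f_i(Y_i^k)$ satisfy $\mathbb E\|e_i^k\|^2<\infty$ and $\mathbb E[e_i^k\mid Y_i^k]=0$.

## 4. MAIN RESULTS

In this section, we state the convergence results. Following [10], define
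$$\bar Z^K=\frac1K\sum_{k=1}^KZ^k,\qquad\rho^K=M(Z^K-Z^{K-1})+\Lambda^K-\Lambda^0,$$
$$R=\mathbb E\Big[\mathcal B_\Phi(Z^0,Z^*)+\tfrac12\|\Lambda^0\|^2\Big].$$
Here $R$ is the constant of [10, Theorem 7], evaluated at the solution. The existence of a multiplier is taken for granted in [10]. For the problem posed there, it is automatic.

**Lemma 4.** If the graph is connected and the constraint set is common, then (3) has a multiplier.

**Theorem 5.** Let Assumptions 1–3 hold, let the parameters be given by (5), and let $R<\infty$. Then, for every $K\ge1$,
$$\mathbb EF(\bar Z^K)-F^*\le\frac RK.\tag{8}$$
Moreover, $\rho^K/K=M\bar Z^K$. If $\Lambda^*$ is a multiplier, then
$$\mathbb E\Big\|\frac{\rho^K}{K}\Big\|\le\frac2K\Big(\mathbb E\big[\mathcal B_\Phi(Z^0,Z^*)+\|\Lambda^0-\Lambda^*\|^2\big]\Big)^{1/2}.\tag{9}$$

An iteration takes two exchanges between neighbours. Thus, when a multiplier exists, $O(1/\epsilon)$ communication rounds bring both expected errors below $\epsilon$.

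**Remark 6.** Theorem 5 differs from the printed statement of [10, Theorem 7] in three respects.

(a) The left side of [10, (18)] is printed for a single agent, although the Lagrangian in its proof contains the sum over all agents. The summed statement is (8). The single-agent statement follows from (8) when $F^*=0$, since every $f_i$ is nonnegative. In general it is false (Example 8).

(b) We read the left side of [10, (19)] as $\mathbb E\|\rho^K/K\|$, the constraint violation, in accordance with [10, Lemma 10]. The printed bound $R/K$ is false in general (Example 8). We therefore prove (9), which has the form of [4, Theorem 1]. By Minkowski's inequality, the right side of (9) is at most $2(\sqrt{2R}+\|\Lambda^*\|)/K$. Since $2\sqrt{2R}\le4+R/2$, the printed bound follows whenever $R\ge8+4\|\Lambda^*\|$.

(c) Condition (2) is explicit. If $\|L_i\|$ is read as the Euclidean norm of the $i$th row of $\mathcal L$, the algorithm can diverge (Example 9).

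Assumption 3, like its counterpart in [10], conditions on a point that depends on the current sample. This is restrictive. With deterministic initial data and unconstrained $Y_i$, the optimality condition makes $e_i^1$ a function of $Y_i^1$, so $e_i^1=0$, and inductively all errors vanish. For this reason we also treat the usual sampling model.

**Proposition 7.** In Theorem 5, replace Assumption 3 by the following hypothesis. Each $\xi_i^k$ is independent of the history before iteration $k$, and for every fixed $Y\in\mathcal Y_i$,
$$\mathbb Eg_i(Y,\xi_i^k)=f_i(Y),\qquad\mathbb E\|\nabla g_i(Y,\xi_i^k)-\nabla f_i(Y)\|^2\le\delta_k^2,\qquad\sum_{k=1}^\infty\delta_k^2<\infty .$$
Then (8) holds with $R+\eta$ in place of $R$, and (9) holds with $\eta$ added under the square root, where
$$\eta=\sum_{i=1}^nc_i\sum_{k=1}^\infty\delta_k^2,\qquad c_i=\frac1{\mu_{2i}}+\frac{\|B_{li}\|^2}{2\mu_{2i}^2}.$$

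In this model a noise term is unavoidable (Example 10).

## 5. EXAMPLES

All three examples have $p=q=1$, no set constraints, mirror maps $\frac12\|\cdot\|^2$, and $\Lambda^0=0$. The first two have no noise.

**Example 8.** Take two agents with $a_{12}=1$ and $\ell_i=\|\mathcal L\|=2$, so that $\mu_{2i}=10$. Let
$$A=\begin{bmatrix}0\\1\end{bmatrix},\qquad B=\begin{bmatrix}1&1\end{bmatrix},\qquad C=\begin{bmatrix}11&0\\0&0\end{bmatrix}.$$
The unique solution is $Z^*=0$. Start at $Z^0=0$, so that $R=0$. The first iteration gives $Y_1^1=(1,0)^\top$ and $Y_2^1=0$. Hence $\rho^1=MZ^1\ne0$, which contradicts the printed feasibility bound. The second iteration gives $Y_2^2=(4/11,0)^\top$. Hence $f_2(\bar Y_2^2)>0=f_2(Y_2^*)$, which contradicts the single-agent objective bound.

**Example 9.** Take the complete bipartite graph $K_{3,3}$ with unit weights, and $A=0$. The squared Euclidean row norms of $\mathcal L$ equal $12$, and using them in (5) gives $\mu_{1i}=24$. Let $v_i=1$ on one side of the graph and $v_i=-1$ on the other, so that $\mathcal Lv=6v$. Starting from $X_i^0=v_i$, we obtain $X_i^k=x_kv_i$ and $\Lambda_{2i}^k=\lambda_kv_i$, where
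$$\lambda_k=\lambda_{k-1}+6(2x_{k-1}-x_{k-2}),\qquad x_k=x_{k-1}-\lambda_k/4 .$$
Thus $x_k=-x_{k-1}+\frac12x_{k-2}$ with $x_{-1}=x_0=1$. The characteristic roots are $(-1\pm\sqrt3)/2$, and both occur in the solution. One has modulus greater than $1$, so $\|M\bar Z^K\|\to\infty$. This is an instance of the instability described in [5].

**Example 10.** In Example 8, take $C=0$. In the first iteration, add $\pm[Y_1]_1$ to $f_1$ with a fair random sign, and use exact data otherwise. The hypothesis of Proposition 7 holds and $R=0$. However, $Y_1^1=(\mp1/11,0)^\top$, so $\mathbb EF(Z^1)>F^*$.

## 6. CONCLUSION

The corrected convergence theorem for DSMD was obtained by shifting the multiplier, modifying the mirror map, and summing the optimality conditions. The same inequality covered independent unbiased samples with summable gradient variances. Examples showed that the corrections are necessary.

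## APPENDIX

### Proof of Lemma 4

Let $\Pi$ be the linear map that gives every agent the pair $(X_1,AX_1)$. For $Z\in\Omega$, the point $\Pi Z$ is feasible for (3). By convexity of $F$ and optimality of $Z^*$,
$$F(Z)-F^*\ge\langle\nabla F(Z^*),Z-Z^*\rangle\ge\langle\nabla F(Z^*),Z-\Pi Z\rangle .$$
The last expression is linear in $Z$ and vanishes on $\ker M$. It therefore equals $-\langle\Lambda^*,MZ\rangle$ for some $\Lambda^*$. □

### Proof of Theorem 5

*Change of variables.* Put
$$W^k=\Lambda^k+M(Z^k-Z^{k-1})=\Lambda^0+\rho^k,\qquad\Psi(Z)=\Phi(Z)-\tfrac12\|MZ\|^2 .$$
Then $W^0=\Lambda^0$, and (6) becomes
$$W^k-W^{k-1}=MZ^k=M(Z^k-Z^*).\tag{10}$$
Summing gives $\rho^K=KM\bar Z^K$.

By (5), the inequality $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, and (2) applied entrywise, we have $\|MZ\|^2\le\sum_i(\mu_{1i}\|X_i\|^2+\mu_{2i}\|Y_i\|^2)$ for all $Z$. Assumption 1 then gives
$$\mathcal B_\Psi(Z,Z')=\mathcal B_\Phi(Z,Z')-\tfrac12\|M(Z-Z')\|^2\ge0\qquad(Z,Z'\in\Omega).\tag{11}$$
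Let $V_k=\frac12\|W^k\|^2+\mathcal B_\Psi(Z^k,Z^*)$. Both terms are nonnegative, and $\mathbb EV_0\le R$.

*One iteration.* In the new variables, the gradient at $Z^k$ of the function minimized in (7) is
$$\nabla G_k(Z^k)+M^\top W^k+\nabla\Psi(Z^k)-\nabla\Psi(Z^{k-1}).$$
Its inner product with $Z^k-Z^*$ is nonpositive, because $Z^*\in\Omega$. By (10),
$$\begin{aligned}0&\ge\langle\nabla G_k(Z^k),Z^k-Z^*\rangle+\langle W^k,W^k-W^{k-1}\rangle+\langle\nabla\Psi(Z^k)-\nabla\Psi(Z^{k-1}),Z^k-Z^*\rangle\\&\ge\langle\nabla G_k(Z^k),Z^k-Z^*\rangle+V_k-V_{k-1}.\end{aligned}\tag{12}$$
The second line uses convexity of $\frac12\|\cdot\|^2$ for the middle term, and (1) with (11) for the last term.

*Summation.* Since $F$ is convex, (12) gives
$$F(Z^k)-F^*+V_k\le V_{k-1}-\sum_{i=1}^n\langle e_i^k,Y_i^k-Y_i^*\rangle.\tag{13}$$
All terms are integrable, as checked below, and the last sum has mean zero by Assumption 3. Take expectations, sum over $k\le K$, and use convexity of $F$ once more:
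$$K\big(\mathbb EF(\bar Z^K)-F^*\big)+\tfrac12\mathbb E\|\Lambda^0+\rho^K\|^2\le R.\tag{14}$$
Dropping the square proves (8). By (4), the first term of (14) is at least $-\mathbb E\langle\Lambda^*,\rho^K\rangle$. Hence
$$\tfrac12\mathbb E\|\rho^K\|^2\le\mathbb E\big[\mathcal B_\Phi(Z^0,Z^*)+\langle\Lambda^*-\Lambda^0,\rho^K\rangle\big]\le\mathbb E\big[\mathcal B_\Phi(Z^0,Z^*)+\|\Lambda^*-\Lambda^0\|^2\big]+\tfrac14\mathbb E\|\rho^K\|^2 .$$
Since $\mathbb E\|\rho^K\|\le(\mathbb E\|\rho^K\|^2)^{1/2}$, this proves (9).

*Integrability.* From $\mu_{2i}\ge2$, (10) and (11), we get
$$\sum_i\|Y_i^k-Y_i^*\|^2\le\mathcal B_\Phi(Z^k,Z^*)=\mathcal B_\Psi(Z^k,Z^*)+\tfrac12\|W^k-W^{k-1}\|^2\le2V_k+2V_{k-1}.$$
The last sum in (13) is therefore at most $\sum_i\|e_i^k\|^2+\frac12(V_k+V_{k-1})$ in absolute value. As $F\ge0$, it follows that $V_k\le3V_{k-1}+2F^*+2\sum_i\|e_i^k\|^2$. By induction every $V_k$ is integrable, and hence so is every term of (13). □

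### Proof of Proposition 7

Inequality (12) holds for every realization of the samples, so only its first term needs a new estimate. Fix $i$ and $k$, and write $f=f_i$, $g=g_i(\cdot,\xi_i^k)$ and $Y=Y_i^k$. Let $U$ be the point that (7) would give in place of $Y$ if $g$ were replaced by $f$. It is determined by the history $\mathcal F_{k-1}$ before iteration $k$. Put $\Delta=\nabla f(U)-\nabla g(U)$.

Add the optimality conditions for $Y$ and $U$. By Assumption 1 and monotonicity of $\nabla g$,
$$\mu_{2i}\|Y-U\|^2\le\langle\nabla f(U)-\nabla g(Y),Y-U\rangle\le\langle\Delta,Y-U\rangle .$$
So $\|Y-U\|\le\|\Delta\|/\mu_{2i}$. Since $f$ is quadratic and $g$ is convex,
$$(f-g)(Y)\le(f-g)(U)+\langle\Delta,Y-U\rangle+\tfrac12\|(Y-U)B_{li}\|^2\le(f-g)(U)+c_i\|\Delta\|^2 .$$
Consequently,
$$\langle\nabla g(Y),Y-Y_i^*\rangle\ge g(Y)-g(Y_i^*)\ge f(Y)-f(Y_i^*)+\big[(f-g)(Y_i^*)-(f-g)(U)\big]-c_i\|\Delta\|^2 .$$
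Given $\mathcal F_{k-1}$, the bracket has mean zero and $\|\Delta\|^2$ has mean at most $\delta_k^2$. Summing over $i$ and inserting the result into (12) yields
$$\mathbb E\big[F(Z^k)+V_k\mid\mathcal F_{k-1}\big]\le F^*+V_{k-1}+\delta_k^2\sum_{i=1}^nc_i .$$
The variables $F(Z^k)$ and $V_k$ are nonnegative, so they are integrable by induction. Taking expectations and summing over $k$ gives (14) with $R+\eta$ in place of $R$. Both bounds now follow from (14) as in the proof of Theorem 5. □
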